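# Uniform Relative Convergence and Spurious Eigenvalues of Singular Spectral Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lag-window estimates of a spectral density matrix that may be singular at some or all frequencies. The process has $p\ge4$ moments, geometrically decaying dependence and a nonsingular covariance matrix. The lag grows polynomially, and the spectral window belongs to a class of nonnegative windows containing the classical ones. We show that the relative error, maximized over frequencies and directions, has the usual optimal rate in $L^{p/2}$ once the two ends of the sample are counted as two additional shocks. Under a tail condition on the window, we find the exact lag threshold at which the ends begin to matter. Outside critical lag exponents and countably many frequencies, we obtain the leading term of every eigenvalue. For $p>4$, kernels of bounded support and moderate lags, we prove a Gumbel law for the simple eigenvalues created by local smoothing.

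## 1. Introduction

Let $\epsilon_t$ be iid $b$-dimensional vectors, let $\mathcal F_t=(\ldots,\epsilon_{t-1},\epsilon_t)$, and let
$$Z_t=\mathbf R(\mathcal F_t)\in\mathbb R^n\tag{1}$$
have mean zero and autocovariances $\Gamma(u)=\mathbb EZ_0Z_u^\top$. Given a kernel $K$ and a lag $B=B_T$, the spectral density $f(\lambda)=(2\pi)^{-1}\sum_ue^{-\imath u\lambda}\Gamma(u)$ is estimated by
$$\hat f_T(\lambda)=\frac1{2\pi T}\sum_{t,t'=1}^TK\Big(\frac{t-t'}B\Big)e^{\imath(t-t')\lambda}Z_tZ_{t'}^\top .$$
Wu and Zaffaroni (2015) bound the moments of $\max_\lambda|\hat f_T-\mathbb E\hat f_T|$ at the rate
$$r_T=(B\log B/T)^{1/2},$$
and study Gumbel limits along the lines of Liu and Wu (2010). Their model does not tie $b$ to $n$, but their limit theory requires $f\ge c_0I$ with $c_0>0$. The later Gaussian approximations of Chang et al. (2022) and Kreiss et al. (2024) also impose nondegeneracy conditions.

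For a linear process with $b<n$, however, $f$ is singular at every frequency. This is the situation of the common component in a dynamic factor model, where eigenvalues of spectral estimates are used to count shocks (Onatski (2009), Avarucci et al. (2022)). We therefore ask: *what does $\hat f_T$ estimate in the directions in which $f$ vanishes?* An absolute error bound cannot resolve eigenvalues smaller than $r_T$.

Under the assumptions of Section 2, Theorem 1 gives an answer valid in every direction and at every frequency. Up to a relative error of order $r_T$, $\hat f_T$ is the smoothed spectral density of a system with two additional shocks. They have variance $1/T$ and random loadings, and come from the two ends of the sample. Theorem 2 determines when they are negligible. Theorem 3 shows that, apart from exceptional lags and frequencies, the spurious eigenvalues have three sources:

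- local smoothing, which produces the orders $B^{-2},B^{-4},\ldots$;
- the ends of the sample, which produce $T^{-1},T^{-1}B^{-2},\ldots$, with random constants;
- leakage through a window with tail index $s$, which stops both sequences at $B^{-s}$.

Theorem 4 gives, under further restrictions, the Gumbel law for eigenvalues of the first kind. We do not treat spectral windows that take negative values.

Earlier work on degenerate spectra known to us concerns a fixed frequency. Phillips (1995) and J. Lee (2010, 2022) study kernel estimates for overdifferenced series at the origin, where the order $B^{-2}$ already appears. Camba-Mendez and Kapetanios (2005) and McElroy and Jach (2019) test the rank at a given frequency. Graded eigenvalues of deterministic matrices are known from array processing (H. B. Lee (1992)) and from flat limits of kernel matrices (Barthelmé and Usevich (2021), Usevich and Barthelmé (2024)). Our Lemma 5 borrows the scaling and block elimination of the latter papers. The decomposition (4) below is of the type used by Phillips and Solo (1992).

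We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mu_1\ge\mu_2\ge\cdots$ for eigenvalues. Positive constants $c,C,\eta$ may change between occurrences, and $T$ is always large. For Hermitian $H$ and positive definite $G$, the relative error is
$$\operatorname{rel}(H,G)=|G^{-1/2}(H-G)G^{-1/2}|=\max_{v\ne0}\Big|\frac{v^*Hv}{v^*Gv}-1\Big|.$$
By the min-max principle it bounds $|\mu_j(H)/\mu_j(G)-1|$ for every $j$. Dependence is measured as in Wu (2005): $\delta_{t,p}$ is the $L^p$ norm of the change in $Z_t$ when $\epsilon_0$ is replaced by an independent copy.

## 2. General case

Neither the rank nor the zeros of $f$ are restricted, except that static linear relations among the coordinates are excluded. Such relations can be removed by dropping coordinates.

*Assumption 1. For some $p\ge4$ and $0<\rho<1$, $\|Z_0\|_p<\infty$ and $\delta_{t,p}=O(\rho^t)$. The matrix $\Gamma(0)$ is nonsingular.*

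*Assumption 2. $K(u)=\int e^{\imath ux}W(x)dx$ for an even probability density $W$. Either (a) $K$ vanishes outside $[-1,1]$, or (b) $W$ has bounded support and bounded variation.*

*Assumption 3. $B\ge cT^{\beta_0}$ for some $\beta_0>0$, and $B\log B=o(T)$.*

Case (a) contains the Bartlett and Parzen kernels. Case (b) contains the Daniell and quadratic spectral kernels.

By Lemma 1, the Wold representation $Z_t=\sum_{j\ge0}A_jU_{t-j}$ holds, with $U_t$ an orthonormal white noise in $\mathbb R^q$. Then $f=AA^*$, where $A(\lambda)=(2\pi)^{-1/2}\sum_jA_je^{\imath j\lambda}$, and $f$ has rank $q$ at all but finitely many frequencies. Set
$$\xi_t(\lambda)=(2\pi)^{-1/2}\sum_{h\ge1}e^{\imath h\lambda}\sum_{r\ge0}A_{h+r}U_{t-r},\qquad\Xi=(\xi_0,\xi_T).\tag{2}$$
Thus $\xi_t$ is the Fourier transform of the best linear forecasts made at time $t$. With $\mathcal S\phi(\lambda)=\int W(x)\phi(\lambda+x/B)dx$, define
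$$F_T=\mathcal Sf,\qquad G_T=\mathcal S(f+T^{-1}\Xi\Xi^*).\tag{3}$$
Let $N$ be the largest order of a zero of $\lambda\mapsto A(\lambda)^*v$, over all $v\ne0$. Thus $N=0$ exactly when $f$ is positive definite everywhere. Lemma 4 shows that $N<\infty$ and $G_T\ge F_T\ge cB^{-2N}I$.

**Theorem 1.** *Under Assumptions 1–3,*
$$\Big\|\max_\lambda\operatorname{rel}\big(\hat f_T(\lambda),G_T(\lambda)\big)\Big\|_{p/2}=O(r_T).$$

*Proof.* Put $d_Z(\lambda)=\sum_{t=1}^TZ_te^{\imath t\lambda}$, and define $d_U$ likewise. Insert the Wold representation and use $\sum_{1-j}^{T-j}=\sum_1^T+\sum_{1-j}^0-\sum_{T-j+1}^T$. This gives
$$(2\pi T)^{-1/2}d_Z=\mathcal A\mathbf e,\qquad\mathcal A=(A,\,T^{-1/2}\Xi),\qquad\mathbf e=(T^{-1/2}d_U^\top,\,1,\,-e^{\imath T\lambda})^\top.\tag{4}$$
Hence $\hat f_T=\mathcal S(\mathcal A\mathbf e\mathbf e^*\mathcal A^*)$, while $G_T=\mathcal S(\mathcal A\mathcal A^*)$. Let $Y=\mathbf e\mathbf e^*-I_{q+2}$. Fix $\lambda$ and a unit vector $v$, and let $g_a(x)$ be the coordinates of $\mathcal A(\lambda+x/B)^*v$. Then
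$$v^*(\hat f_T-G_T)v=\sum_{a,a'=1}^{q+2}\int W(x)\,\overline{g_a(x)}\,Y_{aa'}(\lambda+x/B)\,g_{a'}(x)\,dx.\tag{5}$$

Let $M$ and the norm $[\,\cdot\,]$ be those of Lemma 3, and put $\chi=1+|\Xi|_{C^{M+1}}$. Lemma 1 gives $\|\chi\|_p\le C$. By (13) and $F_T\ge cB^{-2N}I$,
$$[g_a]\le C(v^*F_Tv)^{1/2}\quad(a\le q),\qquad[g_a]\le C\chi\min\{(v^*G_Tv)^{1/2},T^{-1/2}\}\quad(a>q).$$
Lemma 3 bounds a term of (5) by $\zeta_d[g_a][g_{a'}]$, where $d$ counts the indices among $a,a'$ that are at most $q$. Therefore
$$\max_\lambda\operatorname{rel}(\hat f_T,G_T)\le C(\zeta_2+\zeta_1\chi+\zeta_0\chi^2).$$
Since $\|\zeta_2\|_{p/2}+\|\zeta_1\|_p+\|\zeta_0\|_\infty=O(r_T)$, Hölder's inequality finishes the proof. QED

The same estimates compare $\hat f_T$ with $\tilde f_T=\mathcal S(T^{-1}Ad_Ud_U^*A^*)$, which contains no end terms. Using $2xy\le x^2+y^2$ on the terms with $d=1$, we get, for all $\lambda$ and $v$,
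$$\operatorname{rel}(\tilde f_T,F_T)\le C\zeta_2,\qquad|v^*(\hat f_T-\tilde f_T)v|\le C\zeta_1^2\,v^*F_Tv+C\chi^2|v|^2/T.\tag{6}$$

Whether the ends matter depends on the tail of the window.

*Assumption 4. Either $W$ has all moments, in which case $s=\infty$, or $\int_{|y|>x}W(y)dy\sim c_Wx^{-s}$ as $x\to\infty$, where $c_W>0$ and $s>0$ is not an even integer.*

The Bartlett window has $s=1$ and $c_W=2/\pi$. The Parzen window has $s=3$.

**Theorem 2.** *Let Assumptions 1–4 hold and put $\gamma=\min(2N,s)$. Then*
$$\Big\|\max_\lambda\operatorname{rel}(\hat f_T,F_T)\Big\|_{p/2}=O(r_T+B^\gamma/T).\tag{7}$$
*The maximum tends to zero in probability if and only if $B^\gamma=o(T)$. In that case (7) also holds with $\mathbb E\hat f_T$ in place of $F_T$.*

*Proof.* Lemma 4 gives $F_T\ge cB^{-\gamma}I$, so (6) implies (7). The last assertion follows from $\operatorname{rel}(\mathbb E\hat f_T,F_T)\le\mathbb E\operatorname{rel}(\hat f_T,F_T)$.

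For necessity we may assume $N\ge1$. Choose $v$ and $\lambda_0$ so that $A^*v$ has a zero of order $N$ at $\lambda_0$. Then
$$v^*F_T(\lambda_0)v\le C\int W(x)\min(1,|x/B|^{2N})dx\le CB^{-\gamma}.$$
Suppose that $v^*\xi_0(\lambda_0)=0$ almost surely. By (2), $\sum_{j>r}v^*A_je^{\imath j\lambda_0}=0$ for every $r\ge0$. Together with $v^*A(\lambda_0)=0$, this forces $v^*A_j=0$ for all $j$, contradicting $\Gamma(0)>0$. So $v^*\xi_0(\lambda_0)\ne0$ with positive probability. At $\lambda_0$, almost surely,
$$\frac{v^*G_Tv}{v^*F_Tv}-1\ge c\,\frac{B^\gamma}T\big(|v^*\xi_0(\lambda_0)|^2+o(1)\big).$$
Theorem 1 now rules out convergence unless $B^\gamma/T\to0$. QED

Remark. For the Bartlett kernel $B^\gamma/T\le r_T$. The moment bound of Wu and Zaffaroni (2015) then holds in relative form, with their centering and no lower bound on $f$. For the Parzen kernel and $N\ge2$, the threshold is $B=o(T^{1/3})$. The rate $r_T$ cannot be improved in general, by Theorem 4 with $k=0$.

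## 3. Reduced-rank case

The results of this section hold for every $q\le n$, and their main interest lies in $q<n$.

Let $P_k(\lambda)$ project onto the orthogonal complement of the columns of $A,A^{(1)},\ldots,A^{(k-1)}$, with $P_0=I$. Put
$$S_k=P_kA^{(k)}A^{(k)*}P_k/(k!)^2=P_kf^{(2k)}P_k/(2k)!.$$
Call $\lambda$ *regular* if every matrix $(A,\ldots,A^{(k)})$ attains its maximal rank there. By analyticity, only finitely many frequencies are not regular. Let $d_k$ be the rank of $S_k$ at regular frequencies, so that $d_0=q$ and $\sum_kd_k=n$. For $2k<s$, let $\psi_k$ be the monic orthogonal polynomial of degree $k$ for $W$, and let $h_k=\int\psi_k^2W$.

Suppose that $T\asymp B^\tau$ with $\tau>1$. Call $\tau$ *critical* if, for some integer $k\ge0$, the number $\tau+2k$ equals $s$ or is an even integer smaller than $s$. For noncritical $\tau$, consider all exponents $\alpha<s$ of the following two types, with $k=k(\alpha)\ge0$:

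| exponent $\alpha$ | scale $\sigma_\alpha$ | matrix $C_\alpha$ |
|---|---|---|
| $2k$ | $B^{-2k}$ | $A^{(k)}(\lambda)/k!$ |
| $\tau+2k$ | $T^{-1}B^{-2k}$ | $\Xi^{(k)}(\lambda)/k!$ |

For these $\alpha$, and for $\alpha=s$, let $\Pi_\alpha$ project onto
$$\mathcal N_\alpha=\{v:\ C_{\alpha'}^*v=0\text{ for all }\alpha'<\alpha\}.$$
Define
$$\Lambda_T(\lambda)=\sum_{\alpha<s}\sigma_\alpha h_{k(\alpha)}\,\Pi_\alpha C_\alpha C_\alpha^*\Pi_\alpha+B^{-s}J,\qquad J=\frac{c_Ws}2\int_{\mathbb R}\frac{\Pi_sf(\lambda+y)\Pi_s}{|y|^{s+1}}\,dy.\tag{8}$$
The last term is absent if $s=\infty$. Only finitely many terms are nonzero, since $\mathcal N_\alpha=0$ for $\alpha>2N$. Their ranges are mutually orthogonal, so the eigenvalues of $\Lambda_T$ can be read off term by term.

Finally, let $\xi_T^\circ$ be obtained from $\xi_T$ by replacing all $\epsilon_t$, $t\le0$, with independent copies. The columns of $\Xi^\circ=(\xi_0,\xi_T^\circ)$ are iid, and its law does not depend on $T$. Write $G_T^\circ$ and $\Lambda_T^\circ$ for (3) and (8) computed from $\Xi^\circ$.

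**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $T\asymp B^\tau$ with $\tau>1$ noncritical. For every $\lambda$ outside a countable set and every $j=1,\ldots,n$,*
$$\mu_j(\hat f_T(\lambda))\big/\mu_j(\Lambda_T^\circ(\lambda))\to1\quad\text{in probability.}$$

*Proof.* By Lemma 1, $\max_\lambda|G_T-G_T^\circ|$ is geometrically small in $T$, in probability. Both matrices dominate $cB^{-2N}I$. Hence Theorem 1 gives $\operatorname{rel}(\hat f_T,G_T^\circ)\to0$ in probability.

Now fix an analytic function $\Xi$. At all but finitely many frequencies, every $\mathcal N_\alpha$ has its minimal dimension. At such a frequency, Lemma 5 gives
$$\mathcal S(f+T^{-1}\Xi\Xi^*)=\Omega^*\tilde\Lambda\Omega,\qquad\tilde\Lambda=D\mathcal V^*\mathcal VD,$$
with $\Omega\to I$ and $\operatorname{rel}(\tilde\Lambda,\Lambda_T)\to0$. By the min-max principle, $\mu_j(\Omega^*\tilde\Lambda\Omega)/\mu_j(\tilde\Lambda)$ lies between $|\Omega^{-1}|^{-2}$ and $|\Omega|^2$. So the eigenvalue ratios tend to one.

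Take $\Xi$ random with the law of $\Xi^\circ$, which is the same for all $T$. Its exceptional set is almost surely finite. Only finitely many frequencies can belong to that set with probability above $1/m$, since otherwise the reverse Fatou lemma would make it infinite with positive probability. Thus each $\lambda$ outside a countable set is almost surely not exceptional, and the result follows. QED

Remark. No $\tau$ is critical for the Bartlett kernel. All $n-q$ spurious eigenvalues have order $1/B$, and their constants are the nonzero eigenvalues of $\pi^{-1}\int P_1f(\lambda+y)P_1\,y^{-2}dy$. For the Parzen kernel with $\tau>3$, there are $d_1$ eigenvalues asymptotic to $12B^{-2}\mu_i(S_1)$, and the remaining spurious ones have order $B^{-3}$.

Remark. If $s=\infty$, $\tau>4$ is noncritical and $n>2q$, the ratios $\mu_q/\mu_{q+1}$ and $\mu_{q+d_1}/\mu_{q+d_1+1}$ of $\hat f_T$ both have exact order $B^2$. The gap at the true rank is then of no larger order than a spurious gap.

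Remark. The end terms do occur. Let $Z_t=(\epsilon_t,\ldots,\epsilon_{t-n+1})^\top$, where the $\epsilon_t$ are standard normal. Coordinate $j=0,\ldots,n-1$ of $\sqrt{2\pi}\,\xi_t$ is $\sum_{r<j}\epsilon_{t-r}e^{\imath(j-r)\lambda}$. Take the derivatives of $A$, $\xi_0$ and $\xi_T$ of orders below $a\ge1$, $a'$ and $n-a-a'$ respectively. Their determinant is a polynomial in the $\epsilon_t$. It is nonzero, because the choice $\epsilon_{-r}=1\{r=a-1\}$, $\epsilon_{T-r}=1\{r=a+a'-1\}$ makes the matrix block triangular with scaled Vandermonde blocks. So for the Daniell window, $n=7$ and $B\asymp T^{1/3}$, the estimate of this rank-one spectrum has eigenvalues of exact orders
$$1,\quad B^{-2},\quad T^{-1},\quad T^{-1},\quad B^{-4},\quad T^{-1}B^{-2},\quad T^{-1}B^{-2}.$$

We turn to maximal deviations. An eigenvalue of order $B^{-2k}$ fluctuates like a scalar spectral estimate whose window is $W_k=\psi_k^2W/h_k$. Put $\kappa_k=2\pi\int W_k^2$. For an interval $\mathcal I$, let $m_T$ be the number of points $\lambda_l=\pi l/B$ in $\mathcal I$.

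**Theorem 4.** *Let Assumptions 1, 2(a), 3 and 4 hold, with $p>4$ and $B=O(T^{\beta_1})$ for some $\beta_1<1$. Let $0\le2k<s$ and $B^{4k-1}\log B=o(T)$. Let $\mathcal I\subset(0,\pi)$ be a compact interval of regular frequencies, of positive length. Suppose that $1\le i\le d_k$ and that $\mu_i(S_k)$ is simple on $\mathcal I$. Put $j=d_0+\cdots+d_{k-1}+i$. Then $B^{2k}\mu_j(F_T)\to h_k\mu_i(S_k)$ uniformly on $\mathcal I$, and for every real $x$,*
$$\mathbb P\left(\max_{\lambda_l\in\mathcal I}\frac T{\kappa_kB}\Big(\frac{\mu_j(\hat f_T(\lambda_l))}{\mu_j(F_T(\lambda_l))}-1\Big)^2-2\log m_T+\log(\pi\log m_T)\le x\right)\to e^{-e^{-x/2}}.$$

*Proof.* All estimates below are uniform on $\mathcal I$. Apply Lemma 5 with $\Xi$ deleted, so that $F_T=\mathcal T^*\mathcal T$ and $\mathcal T=\mathcal VD\Omega$. The matrix $\tilde\Lambda=D\mathcal V^*\mathcal VD$ is block diagonal. Its blocks are $B^{-2k'}(h_{k'}S_{k'}+O(B^{-\eta}))$ for $2k'<s$, and possibly one of size $O(B^{-s})$. This proves the first assertion. It also shows that the $j$th eigenvalues of $\tilde\Lambda$ and $F_T$ satisfy the gap condition of Lemma 6.

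Let $g$ be the $j$th left singular vector of $\mathcal T$. Write $\mathcal VD=\mathcal Q\tilde\Lambda^{1/2}$ with $\mathcal Q$ an isometry. Then
$$\mathcal T\mathcal T^*=\mathcal Q\tilde\Lambda^{1/2}\Omega\Omega^*\tilde\Lambda^{1/2}\mathcal Q^*.$$
By Lemma 6, $g=\mathcal Qz+O(B^{-\eta})$, where $z$ is a $j$th unit eigenvector of $\tilde\Lambda$. As $z$ lies in the block of order $B^{-2k}$, we have $\mathcal Qz=\mathcal Vz/\|\mathcal Vz\|_W$. Lemma 5 therefore gives
$$g=h_k^{-1/2}\psi_k\,w+O(B^{-\eta})\quad\text{in }L^2(W),\tag{9}$$
where $w=w_T(\lambda)\in\mathbb C^q$ is a nonrandom unit vector. Also $g=\mu_j(F_T)^{-1/2}\mathcal Tv$ for a unit vector $v$, and $\mu_j(F_T)\ge cB^{-2N}$. By (13), each coordinate of the error in (9) is thus $O(B^{-\eta})$ in the norm $[\,\cdot\,]$ as well.

Let $Y_0=T^{-1}d_Ud_U^*-I_q$. Apply Lemma 6 to $\tilde f_T$ in an eigenbasis of $F_T$, using the first bound in (6):
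$$\frac{\mu_j(\tilde f_T)}{\mu_j(F_T)}-1=\int W(x)\,g(x)^*Y_0(\lambda+x/B)\,g(x)\,dx+O_P(r_T^2).$$
The second bound in (6) and the min-max principle give
$$\mu_j(\hat f_T)=\mu_j(\tilde f_T)(1+O_P(r_T^2))+O_P(1/T).$$
Combining these with (9) and Lemma 3,
$$\frac{\mu_j(\hat f_T)}{\mu_j(F_T)}-1=\int W_k(x)\,w^*Y_0(\lambda+x/B)\,w\,dx+O_P\big(r_T^2+B^{-\eta}r_T+B^{2k}/T\big).$$
The lag conditions make the remainder $o_P(r_T/\log B)$, which does not affect the limit.

Let $H(u)=\int e^{\imath ux}W_k(x)dx$. It is real and even, with $H(0)=1$ and $\int H^2=\kappa_k$. It is a linear combination of derivatives of $K$, so it vanishes outside $[-1,1]$. It is Hölder continuous, because $2k<s$ gives $W_k$ a moment of positive order. Lemma 7 now applies. QED

Remark. For the Parzen kernel and $k=1$, $H=-K''/12$ and $\kappa_1=1/3$. The lag condition is $B^3\log B=o(T)$, which allows $B\asymp T^{1/5}$. The case $k=0$ covers the simple nonzero eigenvalues of $f$ itself.

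## 4. Appendix

This section proves the lemmas used above. Assumptions 1–3 are in force. Put $\mathcal P_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. For a centered $\mathcal F_0$-measurable $X$, let
$$a_m(X)=\|X-\mathbb E(X\mid\epsilon_{1-m},\ldots,\epsilon_0)\|_p,\qquad a_0(X)=\|X\|_p .$$
The first lemma shows that the Wold innovations inherit geometric dependence, with no invertibility assumption.

**Lemma 1.** *The process $Z$ is purely nondeterministic and $|A_j|=O(\rho^j)$. The process $U$ has the form (1), and $a_m(U_0)=O(\rho_1^m)$ for some $\rho_1<1$. The functions $\xi_t$ are almost surely analytic, $|\xi_t|_{C^M}\in L^p$ for every $M$, and $\|\max_\lambda|\xi_T-\xi_T^\circ|\|_p$ decays geometrically in $T$.*

*Proof.* Conditioning on one more innovation at a time gives
$$\|\mathbb E(Z_m\mid\mathcal F_0)\|_p\le a_m(Z_0)\le\sum_{t\ge m}\delta_{t,p}=O(\rho^m).$$
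So the Wold decomposition has no deterministic part. Normalize it so that $A_0$ has full column rank $q$. Each $U_t$ lies in the closed linear span of the present and past of $Z$, so it has the form (1). Moreover $A_j=\mathbb E[\mathbb E(Z_j\mid\mathcal F_0)U_0^\top]=O(\rho^j)$.

Let $\mathcal H$ be the Banach space of centered complex $\mathcal F_0$-measurable variables with finite norm $\sup_m\rho^{-m}a_m(X)$. The variable $\mathcal P_0\mathbb E(Z_j\mid\epsilon_{1-m},\ldots,\epsilon_j)$ depends only on $\epsilon_{1-m},\ldots,\epsilon_0$. Hence $a_m(\mathcal P_0Z_j)\le4a_{m+j}(Z_0)$. It follows that $\Phi(z)=\sum_j(\mathcal P_0Z_j)z^j$ is analytic on $|z|<1/\rho$ with values in $\mathcal H^n$.

The function $\Psi(z)=\sum_j(\mathcal P_0U_j)z^j$ is analytic on $|z|<1$ with values in $L^2$, and $\Phi(z)=(\sum_jA_jz^j)\Psi(z)$ there. Some $q\times q$ minor of $\sum_jA_jz^j$ is nonzero at $z=0$. By Cramer's rule, $\Psi$ extends meromorphically to $|z|<1/\rho$ with values in $\mathcal H^q$.

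Near a pole $z_0$ we would have $\|\Psi(z)\|_2\ge c/|z-z_0|$, since a nonzero element of $\mathcal H$ is nonzero in $L^2$. This is impossible for $|z_0|<1$. It is also impossible for $|z_0|=1$, because
$$\sup_{r<1}\int_0^{2\pi}\|\Psi(re^{\imath\lambda})\|_2^2\,d\lambda=2\pi\sum_j\|\mathcal P_0U_j\|_2^2=2\pi q.$$
Thus $\Psi$ has radius of convergence greater than one in $\mathcal H^q$. From $U_0=\sum_j\mathcal P_{-j}U_0$ we get, for some $\rho_0<1$,
$$a_m(U_0)\le\sum_ja_{(m-j)_+}(\mathcal P_0U_j)\le C\sum_j\rho_0^j\rho^{(m-j)_+}=O(\rho_1^m).$$

By (2), the $h$th Fourier coefficient of $\xi_t$ is $O(\rho^h)$ in $L^p$. Replacing the $\epsilon_t$ with $t\le0$ changes $U_{T-r}$ by at most $2a_{(T-r)_+}(U_0)$ in $L^p$. These two facts give the assertions on $\xi_t$. QED

**Lemma 2.** (Compare Lemma 10 of Wu and Zaffaroni (2015).) *Let $X_t,X'_t$ be coordinates of $U_t$, let $L\le T$, and let $(c_u)$ range over at most $T^C$ nonrandom complex sequences.*

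*(i) If $|c_t|\le\bar c_t$ for all these sequences, then*
$$\Big\|\max_c\Big|\sum_{t=1}^Lc_tX_t\Big|\Big\|_p\le C\Big(\log T\sum_t\bar c_t^2\Big)^{1/2}.$$

*(ii) If $|c_u|\le C$, $\sum_u|c_u|^2\le CB$, and the matrices $(c_{t-t'})$ have operator norm at most $CB$, then*
$$\Big\|\max_c\Big|\sum_{t,t'=1}^Lc_{t-t'}(X_tX'_{t'}-\mathbb EX_tX'_{t'})\Big|\Big\|_{p/2}\le C\big(\sqrt{LB\log T}+B\log T\big).$$

*Proof.* Put $\ell=\log T$. Write $X_t=\sum_{m\ge0}X_t^{[m]}$, where
$$X_t^{[m]}=\mathbb E(X_t\mid\epsilon_{t-m},\ldots,\epsilon_t)-\mathbb E(X_t\mid\epsilon_{t-m+1},\ldots,\epsilon_t).$$
By Lemma 1, $\|X_t^{[m]}\|_p\le C\rho_1^m$.

(i) On each residue class modulo $m+1$, the $X_t^{[m]}$ are iid and centered. Symmetrization and Hoeffding's inequality bound the contribution of one class by
$$C\sqrt\ell\,\Big\|\Big(\sum_t\bar c_t^2(X_t^{[m]})^2\Big)^{1/2}\Big\|_p\le C\rho_1^m\Big(\ell\sum_t\bar c_t^2\Big)^{1/2}.$$
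Sum over the classes and over $m$.

(ii) Let $x$ have at most $CL$ iid centered coordinates with $\|x_i\|_p\le1$. Let $Q$ range over at most $T^C$ matrices, with columns $Q_i$. We claim that
$$\big\|\max_Q|Qx|\big\|_p\le C\max_Q\Big(|Q|_{HS}+\sqrt\ell\,|Q|+\ell L^{1/p}\max_i|Q_i|\Big).\tag{10}$$
Split $x_i$ at the level $L^{1/p}$ and center both parts.

For the bounded part we use Talagrand's inequality (Massart (2000)). It states that, if $V_i$ are independent centered vectors with $|V_i|\le a$ and $\sum_i\mathbb E|w^*V_i|^2\le\sigma^2$ for all unit $w$, then
$$\mathbb P\Big(\Big|\sum V_i\Big|>2\mathbb E\Big|\sum V_i\Big|+C\sigma\sqrt y+Cay\Big)\le e^{-y}.$$
A union bound and integration give (10) for this part. For the other part, put $z_i=|x_i|1\{|x_i|>L^{1/p}\}$. Rosenthal's inequality gives
$$\Big\|\sum z_i\Big\|_p\le C\sum\mathbb Ez_i+C\Big(\sum\mathbb Ez_i^p\Big)^{1/p}\le CL^{1/p}.$$
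This proves (10).

Now fix layers $m,m'$ and put $m_*=2\max(m,m')+2$. Split $t$ and $t'$ into residue classes modulo $m_*$, with representatives $r,r'$ satisfying $|r-r'|\le m_*/2$. The pairs
$$(x_i,x_i')=\big(X^{[m]}_{im_*+r},\,X'^{[m']}_{im_*+r'}\big)$$
are iid. Normalize both coordinates in $L^p$.

The diagonal part of the resulting form is $c_{r-r'}\sum_i(x_ix_i'-\mathbb Ex_ix_i')$. Its maximum over $c$ is $O(\sqrt L)$ in $L^{p/2}$, as $p\ge4$.

In the off-diagonal part, decoupling (de la Peña and Giné (1999), Theorem 3.1.1) lets us take $x'$ independent of $x$, at the cost of a constant factor in the $L^{p/2}$ norm of the maximum. That part becomes $x^\top Qx'$. Here $|Q|_{HS}\le C\sqrt{LB}$, $|Q|\le CB$, the rows and columns of $Q$ have norm $O(\sqrt B)$, and its entries are bounded. Applying (10) conditionally on $x'$, and then twice more,
$$\begin{aligned}\big\|\max_Q|x^\top Qx'|\big\|_p&\le C\sqrt\ell\,\big\|\max_Q|Qx'|\big\|_p+C\ell L^{1/p}\big\|\max_{Q,i}|(Qx')_i|\big\|_p\\&\le C\big(\sqrt{LB\ell}+B\ell+\ell^{3/2}L^{1/p}\sqrt B+\ell^2L^{2/p}\big).\end{aligned}$$
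Since $p\ge4$ and $B\ge cT^{\beta_0}$, the first two terms dominate up to a constant. Finally, $\sum_{m,m'}m_*^2\rho_1^{m+m'}<\infty$. QED

Fix an integer $M$ with $T^2B^{-M}\le B^{-N-1}$. Let $\|\cdot\|_W$ be the norm of $L^2(W)$. In case (a) of Assumption 2, let $\mathcal E$ be spanned by the functions $e^{\imath\omega x}$, $|\omega|\le1$, and by the monomials belonging to $L^2(W)$. In case (b), let $\mathcal E$ consist of the polynomials of degree below $M$. Put
$$[g]=\|g\|_W+T^2\operatorname{dist}(g,\mathcal E).\tag{11}$$

**Lemma 3.** *There are random variables $\zeta_0,\zeta_1,\zeta_2$ with $\|\zeta_2\|_{p/2}+\|\zeta_1\|_p+\|\zeta_0\|_\infty=O(r_T)$ and the following property. Let $y=Y_{aa'}$, where $d$ of the indices $a,a'$ are at most $q$. Then, for all $\lambda$ and all $g,g'\in L^2(W)$,*
$$\Big|\int W(x)\,\overline{g(x)}\,y(\lambda+x/B)\,g'(x)\,dx\Big|\le\zeta_d[g][g'].\tag{12}$$
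*Moreover, every smooth $2\pi$-periodic $\phi$ satisfies*
$$T^2\operatorname{dist}\big(\phi(\lambda+\cdot/B),\mathcal E\big)\le CB^{-N-1}|\phi|_{C^{M+1}}.\tag{13}$$

*Proof.* For (13), truncate the Fourier series of $\phi$ at order $B$ in case (a), and use Taylor's formula in case (b). The error is $O(B^{-M}|\phi|_{C^{M+1}})$ in both cases.

Write $y(\omega)=\sum_{|u|\le T}y_ue^{\imath u\omega}$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $T$ is at most twice its maximum over $7T$ equidistant points. Since $U$ is an orthonormal white noise, the entries with $d=2$ are $T^{-1}$ times centered quadratic forms. First let $g,g'\in\mathcal E$.

In case (a), $W\bar gg'$ has $L^1$ norm at most $\|g\|_W\|g'\|_W$, and its Fourier transform vanishes outside $[-3,3]$. So the left side of (12) is at most
$$\|g\|_W\|g'\|_W\,\max_\omega\Big|\sum_{|u|\le3B}y_ue^{\imath u\omega}\Big|.$$
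For $d=0$ the maximum is zero, because $T>3B$. For $d=1$ the sum is $T^{-1/2}$ times a linear form in at most $3B+1$ consecutive $U_t$, and Lemma 2(i) applies. For $d=2$, Lemma 2(ii) applies.

In case (b), all norms on $\mathcal E$ are equivalent. The left side is therefore at most
$$C\|g\|_W\|g'\|_W\max_{j\le2M}\max_\lambda\Big|\sum_uy_uc_u^{(j)}e^{\imath u\lambda}\Big|,\qquad c_u^{(j)}=\int x^jW(x)e^{\imath ux/B}dx.$$
Bounded variation gives $|c_u^{(j)}|\le C/(1+|u|/B)$. The $c_u^{(j)}$ are Fourier coefficients of a function bounded by $CB$, which bounds the norm of their Toeplitz matrix. Lemma 2 again handles $d=1,2$. For $d=0$ the maximum is $O(B/T)=O(r_T)$.

These bounds extend to the closure of $\mathcal E$. Project general $g,g'$ onto that closure. The remaining terms are at most $T^{-2}\max|y|\,[g][g']$. Trivially $\max|y|$ is $O(T)$ in $L^{p/d}$, with $p/0=\infty$. This proves (12). QED

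**Lemma 4.** *We have $N<\infty$ and $F_T\ge cB^{-2N}I$ at all frequencies. If Assumption 4 holds with $s<\infty$, then also $F_T\ge cB^{-s}I$. In that case, for every bounded continuous $\phi$ with $|\phi(y)|\le C|y|^\theta$ for some $\theta>s$,*
$$B^s\int W(x)\phi(x/B)dx\to\frac{c_Ws}2\int\phi(y)|y|^{-s-1}dy.\tag{14}$$

*Proof.* For $v\ne0$, the analytic function $A^*v$ is not identically zero, since $\int_0^{2\pi}|A^*v|^2=v^*\Gamma(0)v$. The compact sets
$$\{(\lambda,v):\ |\lambda|\le\pi,\ |v|=1,\ A^{(j)}(\lambda)^*v=0\text{ for }j\le k\}$$
therefore decrease to the empty set, so one of them is empty. The first such $k$ is $N$. By compactness, $\max_{j\le N}|A^{(j)}(\lambda)^*v|\ge c$ for unit $v$.

Restrict the integral defining $F_T$ to a bounded interval of positive $W$-mass. Taylor's formula and the equivalence of norms on polynomials of degree at most $N$ give $(v^*F_Tv)^{1/2}\ge cB^{-N}-CB^{-N-1}$.

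Under Assumption 4, the measures $B^{s+1}W(By)dy$ converge weakly on each set $\{|y|>\varepsilon\}$ to $\frac12c_Ws|y|^{-s-1}dy$. Their integrals of $|y|^\theta$ over $|y|\le\varepsilon$ are at most $C\varepsilon^{\theta-s}$. This proves (14). It also shows that $B^s\int_{|x|>B}W(x)f(\lambda+x/B)dx$ converges, uniformly in $\lambda$ by equicontinuity. The limit dominates $c\int_0^{2\pi}f=c\Gamma(0)$. QED

For the next lemma, $\Xi$ is a fixed analytic periodic $n\times2$ function. Define
$$\mathcal Tv=\mathcal A(\lambda+\cdot/B)^*v\in L^2(W;\mathbb C^{q+2}),$$
so that $\mathcal T^*\mathcal T=\mathcal S(f+T^{-1}\Xi\Xi^*)$. Regard $C_\alpha^*v$ as a vector in $\mathbb C^{q+2}$, occupying the first $q$ or the last two coordinates according to the type of $\alpha$.

Let $E_\alpha$ be the range of $\Pi_\alpha C_\alpha$ for $\alpha<s$, and let $E_s=\mathcal N_s$. These spaces form an orthogonal decomposition of $\mathbb C^n$. Let $D$ act as $\sigma_\alpha^{1/2}$ on $E_\alpha$, where $\sigma_s=B^{-s}$.

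**Lemma 5.** *Let Assumption 4 hold and let $T\asymp B^\tau$ with $\tau>1$ noncritical. Suppose that every $\mathcal N_\alpha$ has its minimal dimension at $\lambda$. Then $\mathcal T=\mathcal VD\Omega$, where $\Omega=I+O(B^{-\eta})$ and $\mathcal V$ maps the spaces $E_\alpha$ to mutually orthogonal subspaces. For unit $v$,*
$$\mathcal Vv=\psi_{k(\alpha)}C_\alpha^*v+O(B^{-\eta})\quad(v\in E_\alpha,\ \alpha<s),\qquad\|\mathcal Vv\|_W^2\to v^*Jv>0\quad(v\in E_s).$$
*The same holds, without the condition $T\asymp B^\tau$, if $\Xi$ and its exponents are deleted. In that case $\mathcal V$ is bounded, and the $O(\cdot)$ terms are uniform, on compact sets of regular frequencies.*

*Proof.* *Leading terms.* Let $\phi$ be smooth and periodic, and let $\theta\ge0$. After subtracting from $\phi(\lambda+y)$ its Taylor terms of degree below $\theta$, the remainder is at most $C|y|^\theta$ for all real $y$. With $y=x/B$, it is $O(B^{-\theta})$ in $L^2(W)$ whenever $2\theta<s$.

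Let $v\in E_\alpha$ with $\alpha<s$. Apply this to $A^*v$ with $\theta=\alpha/2+\eta$, and to $\Xi^*v$ with $\theta=((\alpha-\tau)/2+\eta)_+$. For small $\eta$, the retained terms are exactly those with exponent at most $\alpha$. Those with smaller exponent vanish, as $v\in\mathcal N_\alpha$. Hence
$$\mathcal TD^{-1}v=x^{k(\alpha)}C_\alpha^*v+O(B^{-\eta}).\tag{15}$$

Let $v\in E_s$. The same argument shows that the $\Xi$ part of $\mathcal Tv$ is $o(B^{-s/2})$. The function $A^*v$ vanishes at $\lambda$ to an order greater than $s/2$. So (14) gives $\|\mathcal TD^{-1}v\|_W^2\to v^*Jv$, which is positive because $A^*v\not\equiv0$. Also $B^{s/2}A(\lambda+x/B)^*v\to0$ pointwise in $x$. Being bounded in $L^2(W)$, $\mathcal TD^{-1}v$ therefore tends weakly to zero.

*Nesting.* We claim that
$$C_\alpha^*\mathcal N_\alpha\subset C_{\alpha-2}^*\mathcal N_{\alpha-2}\qquad\text{if }k(\alpha)\ge1.\tag{16}$$
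The dimension of $\mathcal N_\alpha$ is constant near $\lambda$, so $\Pi_\alpha$ is smooth there. For $v\in\mathcal N_\alpha(\lambda)$, put $v(\omega)=\Pi_\alpha(\omega)v$. For $\alpha'\le\alpha-2$, differentiate $C_{\alpha'}(\omega)^*v(\omega)=0$ at $\lambda$:
$$C_{\alpha'}^*\dot v=-(k(\alpha')+1)\,C_{\alpha'+2}^*v.$$
The right side vanishes for $\alpha'<\alpha-2$, so $\dot v\in\mathcal N_{\alpha-2}$. The case $\alpha'=\alpha-2$ then gives (16).

*Orthogonalization.* For $v\in E_\alpha$, let $\mathcal Vv$ be the residual of $\mathcal TD^{-1}v$ after projection on $\mathcal TD^{-1}(\bigoplus_{\alpha'<\alpha}E_{\alpha'})$. The limit map in (15) is injective on $\bigoplus_{\alpha<s}E_\alpha$. Indeed $C_\alpha^*$ is injective on $E_\alpha$, and different exponents differ in type or in degree. So the projections converge at the rate $B^{-\eta}$, with bounded coefficients.

Since $C_\alpha^*E_\alpha=C_\alpha^*\mathcal N_\alpha$, (16) shows that the limiting space of the projection contains $x^jC_\alpha^*v$ for all $j<k(\alpha)$. That space is orthogonal to $\psi_{k(\alpha)}C_\alpha^*v$, because its elements have degree below $k(\alpha)$ in the coordinates concerned. Hence $\psi_{k(\alpha)}C_\alpha^*v$ is the limiting residual. For $v\in E_s$, the projection tends to zero by weak convergence.

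We have obtained $\mathcal TD^{-1}=\mathcal V\Omega_0$, where $\Omega_0$ is bounded and block upper triangular with identity diagonal blocks. Put $\Omega=D^{-1}\Omega_0D$. Its block $(\alpha',\alpha)$ with $\alpha'<\alpha$ is $O((\sigma_\alpha/\sigma_{\alpha'})^{1/2})=O(B^{-\eta})$.

When $\Xi$ is deleted, $T$ plays no role. The projections $P_k$ are continuous on the set of regular frequencies, so all the bounds are uniform on its compact subsets. QED

The next lemma is an elementary relative perturbation bound. Jirak and Wahl (2023) give a general theory.

**Lemma 6.** *Let $\Lambda=\operatorname{diag}(\Lambda_1\ge\cdots\ge\Lambda_n)>0$, with $|\Lambda_i-\Lambda_j|\ge c(\Lambda_i+\Lambda_j)$ for a fixed $j$ and all $i\ne j$. Let $\Delta$ be Hermitian with $|\Delta|\le\varepsilon$ small. Then the $j$th eigenvalue of $\Lambda^{1/2}(I+\Delta)\Lambda^{1/2}$ is $\Lambda_j(1+\Delta_{jj}+O(\varepsilon^2))$. Up to a phase, its unit eigenvector is within $O(\varepsilon)$ of the $j$th coordinate vector. The constants depend only on $c$ and $n$.*

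*Proof.* Let $\mu$ and $z$ be the eigenvalue and eigenvector. The min-max principle gives $|\mu/\Lambda_j-1|\le\varepsilon$. Put $w=\Lambda^{1/2}z/\Lambda_j^{1/2}$. Then $w^*(I+\Delta)w=\mu/\Lambda_j$, so $|w|=1+O(\varepsilon)$. The eigenvalue equation reads $(\mu/\Lambda_i-1)w_i=(\Delta w)_i$. For $i\ne j$ it gives
$$|w_i|\le\frac{\varepsilon|w|\Lambda_i}{|\mu-\Lambda_i|}=O(\varepsilon),\qquad|z_i|\le\frac{\varepsilon|w|\sqrt{\Lambda_i\Lambda_j}}{|\mu-\Lambda_i|}=O(\varepsilon).$$
For $i=j$ it then gives $\mu/\Lambda_j-1=\Delta_{jj}+O(\varepsilon^2)$. QED

The last lemma adapts the Gumbel law of Liu and Wu (2010) to directions that vary with the frequency.

**Lemma 7.** *Let $p>4$ and $B=O(T^{\beta_1})$ with $\beta_1<1$. Let $H$ be real, even, Hölder continuous and supported in $[-1,1]$, with $\kappa=\int H^2>0$. Let $\mathcal I\subset(0,\pi)$ be a compact interval of positive length. For nonrandom unit vectors $w_l\in\mathbb C^q$, which may depend on $T$, put*
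$$X_l=\frac1{\sqrt{TB}}\sum_{t,t'=1}^TH\Big(\frac{t-t'}B\Big)e^{\imath(t-t')\lambda_l}\big(w_l^*U_tU_{t'}^\top w_l-1\{t=t'\}\big).$$
*Then $\max_{\lambda_l\in\mathcal I}X_l^2/\kappa-2\log m_T+\log(\pi\log m_T)$ has the limiting distribution function $e^{-e^{-x/2}}$.*

*Proof.* The $X_l$ are real. Uniform errors of size $o_P((\log T)^{-1/2})$ do not affect the conclusion.

*Blocks.* Divide $\{1,\ldots,T\}$ into $\nu=\lfloor(T/B)^{1/4}\rfloor$ blocks, with lengths differing by at most one, separated by gaps of length $\lceil B\rceil$. Pairs from different blocks have weight zero. The sum over the pairs meeting a given gap is a signed sum of three forms over intervals of length $O(B)$. By Lemma 2(ii), deleting all these pairs changes the $X_l$ uniformly by
$$O_P\big(\nu B\log T/\sqrt{TB}\big)=O_P(T^{-\eta}).$$

In each block after the first, replace the $\epsilon_t$ dated before the preceding gap by fresh copies. The total error is $O_P(T^2\rho_1^B)$. The vector $(X_l)$ is thus approximated by $\nu^{-1/2}\sum_iV_i$, where the $V_i$ are independent and centered. By Lemma 2(ii), $\|\max_l|V_{il}|\|_{p/2}\le C\sqrt{\log T}$.

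*Covariances.* The fourth cumulants of $U$ are absolutely summable. To see this, split the four times at their largest gap and apply Lemma 1 to the later variables. Put $\varrho(\theta)=B^{-1}\sum_uH^2(u/B)e^{\imath u\theta}$. As $U$ is an orthonormal white noise, the covariances of $\nu^{-1/2}\sum_iV_i$ are
$$|w_l^*w_{l'}|^2\varrho(\lambda_l-\lambda_{l'})+|w_l^\top w_{l'}|^2\varrho(\lambda_l+\lambda_{l'})+O(1/B+\nu B/T).$$
Shifting $u$ by $\lfloor\pi/|\theta|\rfloor$ and using Hölder continuity gives $|\varrho(\theta)|\le C(B|\theta|)^{-\eta}$ for $0<|\theta|\le\pi$. Also $\varrho(0)=\kappa+O(B^{-\eta})$. For each fixed integer $d\ne0$,
$$|\varrho(\pi d/B)|\to\Big|\int H^2(x)\cos(\pi dx)\,dx\Big|<\kappa.$$
The sums $\lambda_l+\lambda_{l'}$ stay away from $0$ and $2\pi$. So the variances are $\kappa+O(T^{-\eta})$, and the correlations satisfy
$$|r_{ll'}|\le\min(1-c,\ C|l-l'|^{-\eta}),\qquad l\ne l'.\tag{17}$$

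*Gaussian approximation.* Fix $2/p<\omega<1/2$. Replace $V_i$ by $V_i1\{\max_l|V_{il}|\le\nu^\omega\}$ and recenter. Up to powers of $\log T$, the probability of any truncation is $O(\nu^{1-\omega p/2})$, the shift of the normalized sum is $O(\nu^{1/2-\omega(p/2-1)})$, and the change in the covariances is $O(\nu^{-\omega(p/2-2)})$. All three are $O(T^{-\eta})$, so the variance estimate and (17) persist.

We apply Proposition 2.1 of Chernozhukov et al. (2017). It covers $\nu$ independent centered vectors in $\mathbb R^m$ whose coordinates are bounded by $a\ge1$ and have average variances between two positive constants. On rectangles, the law of their normalized sum is within $C(a^2\log^7(m\nu)/\nu)^{1/6}$ of the Gaussian law with the same covariance. Here $a=2\nu^\omega$, so the error tends to zero.

*Comparison.* Let $y=2\log m_T-\log(\pi\log m_T)+x$, and consider the probability that all standardized Gaussian coordinates have square at most $y$. By the normal comparison inequality (Leadbetter et al. (1983), Theorem 11.1.2), it differs from its value under independence by at most
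$$C\sum_{l\ne l'}|r_{ll'}|\,e^{-y/(1+|r_{ll'}|)}.$$
Split this sum at $|l-l'|=m_T^{c'}$ with $c'$ small. By (17), the near pairs contribute $O(m_T^{1+c'-2/(2-c)}\log m_T)$ and the far pairs contribute $O(m_T^{-c'\eta}\log m_T)$. Both tend to zero. Finally, $m_T\,\mathbb P(\chi_1^2>y)\to e^{-x/2}$ for a chi-square variable $\chi_1^2$ with one degree of freedom. QED
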